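\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,lmodern,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Central limit theorem under one-point dependence in Banach spaces of type 2: the critical exponent}
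\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\beta_1(k)$ be the coefficient of absolute regularity between the past of a stationary ergodic sequence and the single variable at time $k$. In a separable Banach space of type $2$ and cotype $q$, we prove the central limit theorem for centered variables with a moment of order $r\in(2,\infty]$ as soon as $\beta_1(k)=O(k^{-a})$ with $a>\max(2-2/q,\,r/(r-2))$. The norm need not be smooth. We show that this threshold cannot be lowered, by constructing for each $q>2$ a reflexive space of type $2$ whose critical exponent for bounded variables is exactly $2-2/q$. Consequently, a separable space has type $2$ if and only if the rate $k^{-2}$ implies the central limit theorem for bounded variables, and no smaller exponent has this property. As an application, every countable and uniformly bounded universal Donsker class remains a Donsker class when $a>2$, and this fails for each $a<2$.
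\end{abstract}

\section*{Introduction}

Let $(X_i)_{i\in\Z}$ be a strictly stationary and ergodic sequence of centered random variables in a separable Banach space $\B$. Suppose that it is adapted to a stationary filtration $(\F_i)_{i\in\Z}$, and put $S_n=X_1+\dots+X_n$. For independent variables, Hoffmann-J{\o}rgensen and Pisier \cite{HJP76} identified the geometry behind the central limit theorem (CLT): a second moment is enough exactly when $\B$ has type $2$. For dependent real variables, Dedecker and Rio \cite{DR00} obtained the CLT from the convergence of $X_0\E(S_n|\F_0)$ in $\mathbb L^1$. Their criterion compares the past with one future variable at a time, and so requires no mixing. It holds in particular if
\begin{equation}\label{DMR}\tag{$*$}
\sum_{k\ge1}\int_0^{\beta_1(k)}Q^2(u)\,du<\infty ,
\end{equation}
where $Q$ is the upper tail quantile function of $\|X_0\|$ and $\beta_1(k)$ is the coefficient of absolute regularity between $\F_0$ and $X_k$. When $\|X_0\|\in\mathbb L^r$ and $\beta_1(k)=O(k^{-a})$, condition \eqref{DMR} is satisfied for $a>r/(r-2)$, and this exponent is optimal \cite{Dav73,DMR94}.

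Dedecker and Merlev\`ede \cite{DM03} carried the criterion over to Hilbert spaces. Bigot \cite{Big23} then reached $2$-smooth Banach spaces with a Schauder basis, where \eqref{DMR} is again sufficient; see \cite{Big24} for rates of convergence. The criteria of Hannan and of Maxwell and Woodroofe are also available in $2$-smooth spaces \cite{DMP13,Cun17}. Among spaces of type $2$, all these results stop at the same place. They rest on a quadratic inequality for martingales, which forces the existence of an equivalent $2$-smooth norm \cite{Pis75}. But a space of type $2$ can be non-reflexive \cite{Jam78,PX87}, and its martingales with bounded increments can then grow linearly. To our knowledge, it was not known whether any polynomial rate for $\beta_1$ gives the CLT in all the spaces covered by the theorem of Hoffmann-J{\o}rgensen and Pisier.

In this paper we show that such a rate exists, and we find the best exponent. It depends on the cotype. In a space of type $2$ and cotype $q$, the CLT holds under a moment of order $r$ if
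\[
\beta_1(k)=O(k^{-a})\qquad\text{for some }a>\max\Big(2-\frac2q,\ \frac r{r-2}\Big),
\]
and neither term of the maximum can be lowered. Thus for $r\le4$ every space of type $2$ has the same critical exponent as the real line. For $r>4$ this is no longer true, and \eqref{DMR} can be insufficient by a power of $k$. We do not decide what happens when $a$ equals the threshold.

The positive result comes from an inequality for sums obtained by selecting, in an adapted way, a small proportion of an independent sample (Theorem~\ref{thm:general}). Conditional laws dominated by a fixed measure, which appear there, are the smoothed adversaries of online learning \cite{HRS21}. In that literature, a fourth root of the domination ratio occurs in the regret bounds of \cite{HHSY22} for Vapnik--Chervonenkis classes, and the device of sorting points by their accumulated conditional density is used in \cite{XFBJK23,BRS24}. The negative result requires new spaces. Their norm is modelled on the tree space of James \cite{Jam74} and on the interpolation spaces of Pisier and Xu \cite{PX87}. The new feature is that the vertices of a generation occupy independent sets of coordinates instead of disjoint ones.

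Section~1 contains the CLT and its optimality. Section~2 deals with empirical processes indexed by universal Donsker classes. The main proofs are gathered in Section~3.

\section{A CLT in Banach spaces of type 2}

Throughout, $(\B,\|\cdot\|)$ is a nonzero real separable Banach space and $(\eps_i)$ is a sequence of independent symmetric signs. For a $\B$-valued random variable $Z$ we write $\|Z\|_2=(\E\|Z\|^2)^{1/2}$.

\begin{df}
The space $\B$ has type $2$ if there is $T_2$ such that, for every finite family $(x_i)$,
\[
\Big\|\sum_i\eps_ix_i\Big\|_2\le T_2\Big(\sum_i\|x_i\|^2\Big)^{1/2}.
\]
It has cotype $q\in[2,\infty]$ if there is $C_q$ such that, for every finite family $(x_i)$,
\[
\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le C_q\Big\|\sum_i\eps_ix_i\Big\|_2 ,
\]
the left side being $\max_i\|x_i\|$ when $q=\infty$.
\end{df}

Every space has cotype $\infty$ with $C_\infty=1$. Every space of type $2$ has some finite cotype \cite{MP76}.

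\begin{exm}
A $2$-smooth space has type $2$. For $2<p<\infty$, the real interpolation space $(v_1,\ell^\infty)_{1-1/p,\,p}$, where $v_1$ is the space of sequences of bounded variation, has type $2$ and cotype $p$ and is not reflexive \cite{PX87}. It therefore has no equivalent $2$-smooth norm.
\end{exm}

\begin{df}\label{def:beta}
Let $(Y_i)_{i\in\Z}$ be a stationary sequence in a Polish space, with marginal law $P$, adapted to a non-decreasing stationary filtration $(\F_i)_{i\in\Z}$. For $k\ge1$, set
\[
\beta_1(k)=\E\sup_A\big|\Pb(Y_k\in A\,|\,\F_0)-P(A)\big|,
\]
where $A$ runs over the Borel sets and the conditional law is taken to be regular.
\end{df}

The sequence $\beta_1$ is non-increasing. Up to a factor $2$, it is the coefficient used in \cite{Big23}. We say that the CLT holds if $S_n/\sqrt n$ converges in distribution in $\B$ to a centered Gaussian variable. For $r=\infty$, we read $r/(r-2)$ as $1$.

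\begin{thm}\label{thm:clt}
Let $\B$ have type $2$ and cotype $q\in[2,\infty)$. Let $(X_i)_{i\in\Z}$ be an adapted, stationary and ergodic sequence of centered $\B$-valued random variables, with $\|X_0\|\in\mathbb L^r$ for some $r\in(2,\infty]$. Assume that
\begin{equation}\label{eq:rate}
\beta_1(k)=O(k^{-a})\qquad\text{for some }a>\max\Big(2-\frac2q,\ \frac r{r-2}\Big).
\end{equation}
Then the CLT holds, and the covariance of the limit is
\[
K(x^*,y^*)=\sum_{k\in\Z}\operatorname{Cov}\big(x^*(X_0),y^*(X_k)\big),\qquad x^*,y^*\in\B^* .
\]
\end{thm}

The second term in \eqref{eq:rate} is already needed on the real line \cite[Theorem 5]{DMR94}. The next theorem shows that the first one is needed too.

\begin{thm}\label{thm:sharp}
For every $q\in(2,\infty)$ there is a separable reflexive space $\B_q$, of type $2$ and of cotype $p$ for all $p>q$, with the following property. For each $a<2-2/q$, there is a bounded, centered, stationary and ergodic sequence in $\B_q$ such that $\beta_1(k)=O(k^{-a})$ and
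\[
\frac{\|S_n\|}{\sqrt n}\longrightarrow\infty\quad\text{in probability along a subsequence.}
\]
\end{thm}

\begin{rem}
If $q>2$ and $a<2-2/q$, then $\B_{\tilde q}$, with $\tilde q<q$ close to $q$, is a counterexample of cotype $q$. When $a>1$, the sequences of Theorem~\ref{thm:sharp} satisfy \eqref{DMR}, and $\sum_k\E\big(\|X_0\|\,\|\E(X_k|\F_0)\|\big)$ is finite. Hence $2$-smoothness cannot simply be replaced by type $2$ in \cite{Big23}. In the spaces considered there, condition \eqref{DMR} remains weaker than \eqref{eq:rate}.
\end{rem}

Define the critical exponent $a(\B)$ as the infimum of the $a>0$ such that every bounded, centered, stationary and ergodic sequence in $\B$ with $\beta_1(k)=O(k^{-a})$ satisfies the CLT, with $\inf\emptyset=\infty$.

\begin{cor}\label{cor:exponent}
\begin{enumerate}[label=(\roman*)]
\item The space $\B$ has type $2$ if and only if every bounded, centered, stationary and ergodic sequence in $\B$ with $\beta_1(k)=O(k^{-2})$ satisfies the CLT. This equivalence is false for any exponent smaller than $2$.
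\item One has $a(\B)\in[1,2)$ if $\B$ has type $2$, and $a(\B)=\infty$ otherwise. Every value in $[1,2)$ occurs.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:exponent}]
If $\B$ has type $2$, it has a finite cotype $q$, and Theorem~\ref{thm:clt} gives $a(\B)\le2-2/q<2$. If not, we follow \cite{HJP76}. There are nonzero vectors with $\sum_i\|x_i\|^2=1$ whose Gaussian series diverges. The variable equal to $\pm x_i/\|x_i\|$ with probability $\|x_i\|^2/2$ each then has the covariance of no Gaussian vector, so the CLT fails for a bounded independent sequence. Finally, $a(\B)\ge1$ by the real examples of \cite{Dav73}, while Theorems~\ref{thm:clt} and~\ref{thm:sharp} give $a(\R)\le1$ and $a(\B_q)=2-2/q$.
\end{proof}

\section{Applications to the empirical processes over universal Donsker classes}

Let $(Y_i)_{i\in\Z}$ be an adapted, stationary and ergodic sequence in a Polish space $\mathcal X$, with marginal law $P$. Given a countable and uniformly bounded class $\HH$ of Borel functions on $\mathcal X$, we study
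\[
G_n(h)=\frac1{\sqrt n}\sum_{k=1}^n\big(h(Y_k)-P(h)\big),\qquad h\in\HH .
\]

\begin{df}
The class $\HH$ is a Donsker class for $(Y_i)$ if $G_n$ converges weakly in $\ell^\infty(\HH)$, in the sense of \cite{VW96}, to a tight centered Gaussian process. It is a universal Donsker class if this holds for every i.i.d.\ sequence in $\mathcal X$.
\end{df}

Uniform CLTs for dependent data usually combine a mixing condition on the whole future with an entropy condition on the class. We refer to \cite{AY94,DMR95,Rio98} for absolute regularity and to the recent paper \cite{DKMW26} for strong mixing. Universal Donsker classes need not satisfy the uniform entropy condition \cite{Dud87}, and the following statement makes no entropy assumption. It is a corollary of the case $q=\infty$ of Theorem~\ref{thm:general}.

\begin{cor}\label{cor:donsker}
Let $\HH$ be a countable and uniformly bounded universal Donsker class. Assume that
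\begin{equation}\label{eq:classrate}
\sum_{k\ge1}k^{-1/2}\beta_1(k)^{1/4}<\infty ,
\end{equation}
which holds if $\beta_1(k)=O(k^{-a})$ with $a>2$. Then $\HH$ is a Donsker class for $(Y_i)$, and the limit has covariance $\sum_{k\in\Z}\operatorname{Cov}(h(Y_0),h'(Y_k))$.
\end{cor}

\noindent\textit{Comment on the optimality of the exponent $2$.}
Let $a<2$, choose $q>2$ with $a<2-2/q$, and take the sequence given by Theorem~\ref{thm:sharp}. Let $\mathcal X$ be a closed ball of $\B_q$ containing its values, and let $\HH$ be a countable norming subset of the dual unit ball. The map $x\mapsto(h(x))_{h\in\HH}$ is a linear isometry from $\B_q$ into $\ell^\infty(\HH)$. Since $\B_q$ has type $2$, the class $\HH$ is a uniformly bounded universal Donsker class on $\mathcal X$. However, $\sup_h|G_n(h)|=\|S_n\|/\sqrt n$ is not bounded in probability.

\medskip
\noindent\textit{Application to linear processes.}
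Let $Y_k=\sum_{j\ge0}c_j\xi_{k-j}$, where $c_0=1$ and $\sum c_j^2<\infty$. Suppose that the $\xi_i$ are real, i.i.d., centered and square integrable, with a density of finite total variation $v$. Put $\F_0=\sigma(\xi_i,\,i\le0)$ and $R_k=\sum_{j\ge k}c_j\xi_{k-j}$. The density $g$ of $Y_k-R_k$ satisfies $\int|g(x+t)-g(x)|\,dx\le v|t|$. The conditional density of $Y_k$ is $g(\cdot-R_k)$, and its marginal density is $\E g(\cdot-R_k)$. Therefore
\[
\beta_1(k)\le v\,\E|R_k|\le v\,\|\xi_0\|_2\Big(\sum_{j\ge k}c_j^2\Big)^{1/2}.
\]
If $c_j=O(j^{-b})$ with $b>5/2$, every countable and uniformly bounded universal Donsker class on $\R$ is thus a Donsker class for $(Y_i)$. No invertibility of the filter is required.

\section{Proofs}

We begin with a martingale inequality, on which both Theorem~\ref{thm:clt} and Corollary~\ref{cor:donsker} depend.

\subsection{A general result}

For $q\in[2,\infty]$, set
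\[
\gamma_q=\frac1{4(1-1/q)}\in\Big[\frac14,\frac12\Big].
\]

\begin{thm}\label{thm:general}
Let $\B$ have cotype $q\in[2,\infty]$. Let $D$ be a symmetric Borel subset of $\B\setminus\{0\}$ such that, for some $T$,
\begin{equation}\label{eq:D}
\Big\|\sum_{i=1}^m\eps_iy_i\Big\|_2\le T\sqrt m\qquad\text{for all }m\ge1\text{ and }y_1,\dots,y_m\in D .
\end{equation}
Let $V_1,\dots,V_n$ take values in $D\cup\{0\}$ and be adapted to a filtration $(\G_k)_{0\le k\le n}$. Denote by $\mu_k$ the restriction to $D$ of the conditional law of $V_k$ given $\G_{k-1}$. Assume that, for a deterministic finite measure $\nu$ on $D$ and some $\delta\in(0,1]$,
\begin{equation}\label{eq:dom}
\mu_k\le\nu\ \text{ a.s.}\qquad\text{and}\qquad\Pb(V_k\ne0)\le\delta\,\nu(D)\qquad(1\le k\le n).
\end{equation}
Then, with an absolute constant $c$,
\[
\Big\|\sum_{k=1}^n\big(V_k-\E(V_k|\G_{k-1})\big)\Big\|_2\le c\,C_q\,T\sqrt{n\,\nu(D)}\;\delta^{\gamma_q}.
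\]
\end{thm}

\subsection{Proof of Theorem \ref{thm:general}}

By a \emph{weight} we mean a sequence $H=(H_k)_{1\le k\le n}$ of random functions from $\B$ to $[0,1]$ such that $H_k$ is jointly measurable with respect to $\G_{k-1}$ and the Borel $\sigma$-field. We put
\[
M(H)=\sum_{k=1}^n\Big(H_k(V_k)V_k-\int H_k(y)\,y\,\mu_k(dy)\Big).
\]
The map $M$ is additive, and we have to bound $M(1)$. Note that $D$ is bounded, by \eqref{eq:D}.

The first lemma does not use \eqref{eq:dom}. It combines Le Cam's Poissonization (see \cite[Section 3.5]{VW96}) with a step-by-step replacement, in the spirit of the convex comparison inequalities of \cite{KMP06}.

\begin{lem}\label{lem:poisson}
Let $H$ be a weight such that $\sum_kH_k\mu_k\le\rho$ a.s., where $\rho$ is a $\G_0$-measurable finite measure on $D$. Then $\|M(H)\|_2\le3T\,(\E\rho(D))^{1/2}$.
\end{lem}

\begin{proof}
For a finite measure $\eta$ on $D$, let $\Pi(\eta)$ be the sum of the points of a Poisson process of intensity $\eta$, minus $\int y\,d\eta$. The difference of two independent copies of $\Pi(\eta)$ is a sum of points of $D$ with independent signs, and the number of terms has mean $2\eta(D)$. By Jensen's inequality and \eqref{eq:D},
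\begin{equation}\label{eq:Pi}
\E\|\Pi(\eta)\|^2\le2T^2\eta(D).
\end{equation}

Let $V$ take values in $D\cup\{0\}$, with law $\mu$ on $D$. Let $g:\B\to[0,1]$ be measurable and put $b=\int g(y)y\,d\mu$. Take copies $V^i$ of $V$, uniform variables $U^i$ on $[0,1]$ and a Poisson variable $\mathcal N$ of mean $1$, all independent. Then $\Pi(g\mu)$ has the law of
\[
\sum_{i\le\mathcal N}\ind_{U^i\le g(V^i)}V^i-b .
\]
The conditional expectation of this variable given $V^1$ is $\kappa\,(g(V^1)V^1-b)$, where $\kappa=1-e^{-1}$. Hence, for every continuous convex function $\Psi\ge0$,
\begin{equation}\label{eq:cx}
\E\Psi\big(\kappa(g(V)V-b)\big)\le\E\Psi\big(\Pi(g\mu)\big).
\end{equation}

Now set $u(x,\eta)=\E\|x+\Pi(\eta)\|^2$, so that $u(x,\eta)\ge\|x\|^2$. Let $M_k$ be the $k$-th partial sum of $M(H)$, and let $\rho_k=\rho-\sum_{j\le k}H_j\mu_j$. For $k\ge1$, the measure $\rho_k$ is nonnegative and $\G_{k-1}$-measurable. We apply \eqref{eq:cx} conditionally on $\G_{k-1}$, with $\Psi=u(\kappa M_{k-1}+\cdot\,,\rho_k)$. Since the intensities of independent Poisson processes add up, this gives
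\[
\E\big(u(\kappa M_k,\rho_k)\,\big|\,\G_{k-1}\big)\le u(\kappa M_{k-1},\rho_{k-1}).
\]
Thus $\kappa^2\E\|M_n\|^2\le\E u(0,\rho)\le2T^2\E\rho(D)$ by \eqref{eq:Pi}. It remains to note that $\sqrt2/\kappa\le3$.
\end{proof}

By \eqref{eq:dom} we can write $\mu_k=f_k\nu$, where $(f_k)$ is a weight. For a weight $H$, define
\[
\tau_H(y)=\sum_{k=1}^nH_k(y)f_k(y).
\]
The cotype improves Lemma~\ref{lem:poisson} when $\tau_H$ is, on average, much smaller than its maximum.

\begin{lem}\label{lem:cotype}
Let $\lambda>0$ and let $N\ge1$ be an integer. If $\tau_H\le\lambda$ and $\E\int\tau_H\,d\nu\le\lambda\nu(D)/N$, then
\[
\|M(H)\|_2\le15\,C_q\,T\,N^{-1/q}\sqrt{\lambda\nu(D)} .
\]
\end{lem}

\begin{proof}
Take $N$ independent copies of the filtration, the variables and the weight, and mark them with a superscript $j$. We reveal them one after the other, all the $\G_0^j$ being known from the start. Put $\bar\tau(y)=\E\tau_H(y)$ and
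\[
\iota_j(y)=\ind\Big\{\sum_{i<j}\tau^i_H(y)\le2N\bar\tau(y)\Big\}.
\]
Markov's inequality gives $\E\iota_j(y)\ge1/2$. Hence
\[
\widetilde H^j_k(y)=H^j_k(y)\,\frac{\iota_j(y)}{2\,\E\iota_j(y)}
\]
defines a weight for the concatenated filtration. Let $\widetilde M^j$ be the part of the corresponding sum that comes from the $j$-th copy. As $\iota_j$ is independent of that copy, the conditional expectation of $\widetilde M^j$ given the $j$-th copy is distributed as $M(H)/2$. Therefore
\begin{equation}\label{eq:half}
\|\widetilde M^j\|_2\ge\tfrac12\|M(H)\|_2 .
\end{equation}

By the definition of $\iota_j$,
\[
\sum_{j,k}\widetilde H^j_kf^j_k\le\sum_j\iota_j\tau_H^j\le2N\bar\tau+\lambda ,
\]
and the deterministic measure $\rho=(2N\bar\tau+\lambda)\nu$ has mass at most $3\lambda\nu(D)$. Fix signs $s_1,\dots,s_N$. We apply Lemma~\ref{lem:poisson} to the variables $s_jV^j_k$ and the weights $\widetilde H^j_k(s_j\,\cdot)$, the dominating measure being the sum of $\rho$ and of its image under $y\mapsto-y$. This gives
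\[
\Big\|\sum_js_j\widetilde M^j\Big\|_2\le3T\sqrt{6\lambda\nu(D)} .
\]
On the other hand, H\"older's inequality and the cotype inequality give, for all vectors $x_1,\dots,x_N$,
\[
N^{2/q}\,\frac1N\sum_j\|x_j\|^2\le C_q^2\,\E\Big\|\sum_j\eps_jx_j\Big\|^2 .
\]
We take $x_j=\widetilde M^j$, integrate, and use \eqref{eq:half}. The lemma follows, since $6\sqrt6\le15$.
\end{proof}

We now split $M(1)$ according to the accumulated density $L_k(y)=\sum_{j\le k}f_j(y)$. The function $L_k$ is known at time $k-1$, its increments lie in $[0,1]$, and \eqref{eq:dom} gives
\begin{equation}\label{eq:mass}
\E\int L_n\,d\nu\le n\delta\,\nu(D).
\end{equation}
Write $\gamma=\gamma_q$ and $\lambda_0=n\delta^{1-2\gamma}$. Define the weights
\[
H^0_k=\ind\{L_k\le\lambda_0\},\qquad H^\lambda_k=\ind\{\lambda<L_k\le2\lambda\},
\]
where $\lambda$ runs over the numbers $2^i\lambda_0$, $i\ge0$, that are smaller than $n$. These weights add up to $1$.

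\medskip
\noindent\emph{Small accumulated density.} We have $\tau_{H^0}\le\lambda_0$. By \eqref{eq:mass}, Lemma~\ref{lem:cotype} applies with $N=\lfloor\delta^{-2\gamma}\rfloor\ge\delta^{-2\gamma}/2$. Since $1/2-\gamma+2\gamma/q=\gamma$, we get
\begin{equation}\label{eq:low}
\|M(H^0)\|_2\le30\,C_qT\sqrt{n\nu(D)}\,\delta^{\gamma}.
\end{equation}

\noindent\emph{Large accumulated density.} Here we use the fact that the points concerned are known well in advance. Fix $\lambda$ and cut $\{1,\dots,n\}$ into intervals of length $w=\lceil\lambda/2\rceil$, starting at the times $k_t=1+tw$, $t\ge0$. There are at most $3n/\lambda$ intervals. If $k$ lies in the interval starting at $k_t$, then $L_k\le L_{k_t}+w-1$. Hence
\begin{equation}\label{eq:advance}
H^\lambda_k(y)=1\quad\Longrightarrow\quad L_{k_t}(y)>\lambda/2 .
\end{equation}
Let $D_t$ be the set of $y\in D$ for which $t$ is the first index with $L_{k_t}(y)>\lambda/2$. These sets are disjoint, and $D_t$ is known at time $k_t-1$. By \eqref{eq:advance}, $H^\lambda=\sum_tH^\lambda\ind_{D_t}$ on $D$, and $H^\lambda_k\ind_{D_t}=0$ for $k<k_t$. So $H^\lambda\ind_{D_t}$ is a weight, and
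\[
\sum_kH^\lambda_k\ind_{D_t}\mu_k\le2\lambda\ind_{D_t}\nu .
\]
Lemma~\ref{lem:poisson}, started at time $k_t-1$, yields $\|M(H^\lambda\ind_{D_t})\|_2\le3T\sqrt{2\lambda\E\nu(D_t)}$. By \eqref{eq:mass},
\[
\sum_t\E\nu(D_t)\le\E\nu(L_n>\lambda/2)\le2n\delta\nu(D)/\lambda .
\]
The triangle and Cauchy--Schwarz inequalities now give
\[
\|M(H^\lambda)\|_2\le11\,T\sqrt{n\nu(D)}\,\sqrt{n\delta/\lambda}.
\]
We sum over $\lambda=2^i\lambda_0$ and use $\sqrt{n\delta/\lambda_0}=\delta^\gamma$. Together with \eqref{eq:low}, this proves Theorem~\ref{thm:general}. \qed

\subsection{Proof of Theorem \ref{thm:clt}}\label{sec:clt}

By \eqref{eq:rate}, we can choose $\gamma$ such that
\[
\frac1{2a}<\gamma<\min\Big(\gamma_q,\ \frac12-\frac1r\Big).
\]
Let $P$ be the law of $X_0$. Let $(U_k)$ be i.i.d.\ uniform variables, independent of all the $\F_i$, and set $\G_k=\F_k\vee\sigma(U_i,\,i\le k)$. For $m\ge1$, Berbee's lemma \cite[Lemma 5.1]{Rio17} provides a variable $X_k^{(m)}$ with law $P$, measurable with respect to $\F_{k-m}\vee\sigma(X_k,U_k)$ and independent of $\F_{k-m}$, such that
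\[
\Pb\big(X_k^{(m)}\ne X_k\big)=\beta_1(m).
\]
This variable is $\G_k$-measurable and independent of $\G_{k-m}$. Put $S_n^{(m)}=\sum_{k=1}^nX_k^{(m)}$.

We first compare $S_n^{(m)}$ with $S_n^{(2m)}$. The event $\Delta_k=\{X_k^{(m)}\ne X_k^{(2m)}\}$ has probability at most $2\beta_1(m)$. Set
\[
V_k=X_k^{(2m)}\ind_{\Delta_k},\qquad V_k'=X_k^{(m)}\ind_{\Delta_k}.
\]
Both $X_k^{(m)}$ and $X_k^{(2m)}$ have conditional law $P$ given $\G_{k-2m}$. It follows that the conditional laws of $V_k$ and $V_k'$ are dominated by $P$ on $\B\setminus\{0\}$, and that
\begin{equation}\label{eq:diff}
X_k^{(2m)}-X_k^{(m)}=\big(V_k-\E(V_k|\G_{k-2m})\big)-\big(V'_k-\E(V'_k|\G_{k-2m})\big).
\end{equation}

Let $D^0=\{0<\|y\|\le1\}$ and $D^i=\{2^{i-1}<\|y\|\le2^i\}$ for $i\ge1$, and put $p_i=P(D^i)$. Since $\B$ has type $2$, the set $D^i$ satisfies \eqref{eq:D} with $T=2^iT_2$. Fix a residue class modulo $2m$, and suppose that it has $n'$ elements in $\{1,\dots,n\}$. If $p_i>0$ and $\beta_1(m)>0$, we apply Theorem~\ref{thm:general} along this class to $V_k\ind_{D^i}(V_k)$, with $\nu=\ind_{D^i}P$ and $\delta=\min(1,2\beta_1(m)/p_i)$. As $\delta^{\gamma_q}\le\delta^\gamma$, the resulting bound is at most
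\[
C\sqrt{n'}\,2^ip_i^{1/2-\gamma}\beta_1(m)^\gamma .
\]
In the other cases these variables vanish. The same bound holds for $V'_k$.

The series $\sum_i2^ip_i^{1/2-\gamma}$ converges. Indeed, it has finitely many nonzero terms if $r=\infty$, and otherwise $p_i=O(2^{-ir})$ with $r(1/2-\gamma)>1$. Moreover, the sum of $\sqrt{n'}$ over the $2m$ classes is at most $\sqrt{2mn}$. So \eqref{eq:diff} gives
\[
\|S_n^{(2m)}-S_n^{(m)}\|_2\le C\sqrt{nm}\,\beta_1(m)^\gamma ,
\]
with $C$ independent of $n$ and $m$. For fixed $n$, the variable $S_n^{(m)}$ tends to $S_n$ in probability as $m\to\infty$. Summing over dyadic values and using Fatou's lemma, we obtain
\begin{equation}\label{eq:approx}
\sup_{n\ge1}\frac{\|S_n-S_n^{(2^l)}\|_2}{\sqrt n}\le C\sum_{j\ge l}2^{j/2}\beta_1(2^j)^\gamma .
\end{equation}
The right side tends to $0$ as $l\to\infty$, because $a\gamma>1/2$.

Along each residue class modulo $m$, the variables $X_k^{(m)}$ are i.i.d., centered and square integrable. Such variables satisfy the CLT in a space of type $2$ \cite{HJP76}. Hence $(S_n^{(m)}/\sqrt n)_n$ is a sum of $m$ tight sequences, and is tight. By \eqref{eq:approx}, for every $\eta>0$ there is a compact set whose $\eta$-neighbourhood contains $S_n/\sqrt n$ with probability at least $1-\eta$, for all $n$. Since $\B$ is complete, $(S_n/\sqrt n)_n$ is tight.

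Finally, H\"older's inequality gives $\int_0^{\beta_1(k)}Q^2=O(k^{-a(1-2/r)})$, so \eqref{DMR} holds. By the real theorem of Dedecker and Rio (see \cite{DR00}, or \cite[Corollary 1.7]{Big23} with $\B=\R$), for each $x^*\in\B^*$ the sequence $x^*(S_n)/\sqrt n$ converges to a centered normal law of variance $K(x^*,x^*)$. This identifies the limit points and completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Put $\alpha=1/2-1/q$, so that $2-2/q=1+2\alpha$. For an integer $J\ge1$, let
\[
N=2^J,\qquad R=\lfloor N^{2\alpha}\rfloor .
\]
We construct a finite dimensional space $E_J$ for each $J$. The space $\B_q$ will be the $\ell^2$-sum of the $E_J$.

\medskip
\noindent\textbf{Step 1. The space $E_J$.}
We define a finite rooted tree $\TT$ with generations $\TT_0,\dots,\TT_R$, where $\TT_0$ consists of the root. Given $\TT_{t-1}$, let
\[
\Gamma_t=\{1,\dots,N\}^{\TT_{t-1}},\qquad B_v=\{\zeta\in\Gamma_t:\zeta(v)=1\}\quad(v\in\TT_{t-1}).
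\]
Under the uniform law on $\Gamma_t$, the sets $B_v$ are independent and have probability $1/N$. Let $b_t$ be their common cardinality. The children of $v$ are indexed by the sign patterns $s\in\{-1,1\}^{B_v}$.

As a vector space, $E_J=\R^\Gamma$, where $\Gamma$ is the disjoint union of $\Gamma_1,\dots,\Gamma_R$. We write $(e_\zeta)$ for its canonical basis, $|x|_2$ for the Euclidean norm, and $|x|$ for the vector of the absolute values of the coordinates. To the edge going from $v\in\TT_{t-1}$ to its child $s$ we attach the unit vector
\[
u=b_t^{-1/2}\sum_{\zeta\in B_v}s(\zeta)e_\zeta ,
\]
and we call $\langle x,u\rangle$ an \emph{edge term} of $x$.

A \emph{segment} $I=[v,w]$ is the set of vertices on the path from a vertex $v$ down to a descendant $w$, both included ($w=v$ is allowed). We denote by $x(I)$ the sum of the edge terms of $x$ along $I$, and we set $x(\emptyset)=0$. For $0\le j\le J$, let $\mathfrak I_j$ be the collection of the families of at most $2^j$ pairwise disjoint segments. Define
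\[
K_j(x)=\max_{\mathcal I\in\mathfrak I_j}\Big(\sum_{I\in\mathcal I}x(I)^2\Big)^{1/2},
\qquad
\|x\|^2=J^2|x|_2^2+\sum_{j=0}^J4^{-\alpha j}K_j(x)^2 .
\]

We record two consequences of the independence of the sets $B_v$. Let $\chi_t=(Nb_t)^{-1/2}\ind_{\Gamma_t}$, and for $v\in\TT_{t-1}$ let
\[
\psi_v=b_t^{-1/2}\ind_{B_v}-N^{-1/2}\chi_t .
\]
Put $\psi_v=0$ if $v$ is a leaf. The $\chi_t$ are orthonormal. The $\psi_v$ are pairwise orthogonal, with $|\psi_v|_2\le1$. If $W\ge|x|$ coordinatewise, every edge going down from $v\in\TT_{t-1}$ satisfies
\[
|\langle x,u\rangle|\le N^{-1/2}\langle W,\chi_t\rangle+\langle W,\psi_v\rangle .
\]
Taking $W=|x|$ and using Bessel's inequality, we get
\begin{equation}\label{eq:edges}
\Big(\sum\langle x,u\rangle^2\Big)^{1/2}\le2|x|_2\qquad\text{for at most $N$ edges with distinct upper ends.}
\end{equation}
For a segment $I$ and any $W\ge|x|$, the Cauchy--Schwarz inequality gives
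\begin{equation}\label{eq:segment}
|x(I)|\le\sqrt R\,\Big(N^{-1/2}|W|_2+\Big(\sum_{v\in I}\langle W,\psi_v\rangle^2\Big)^{1/2}\Big).
\end{equation}

A segment carries at most one nonzero edge term of $e_\zeta$, so $K_j(e_\zeta)\le2$ by \eqref{eq:edges}. Hence, for all $\zeta$, $x$ and $I$,
\begin{equation}\label{eq:basic}
\|e_\zeta\|\le3J,\qquad|e_\zeta(I)|\le1,\qquad\|x\|\ge|x(I)| .
\end{equation}

\noindent\textbf{Step 2. Type and cotype.}
Fix $p\in(q,\infty)$. In this step, $C$ denotes constants that depend only on $p$ and $q$. Both the type and the cotype will follow from one estimate.

\begin{lem}\label{lem:tree}
Let $X$ and $W$ be $p$-integrable $E_J$-valued functions on a measure space, with $W\ge|X|$. Denote by $\|\cdot\|_p$ the norm of $L^p$ on that space, and put
\[
k_j=\max_{\mathcal I\in\mathfrak I_j}\Big(\sum_{I\in\mathcal I}\|X(I)\|_p^2\Big)^{1/2},\qquad
m_v=\|\langle W,\psi_v\rangle\|_p^2,\qquad m=\sum_{v\in\TT}m_v .
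\]
Then
\[
\big\|\,\|X\|\,\big\|_p\le C\Big(J\,\big\|\,|W|_2\big\|_p+\sqrt m+\Big(\sum_{j=0}^J4^{-\alpha j}k_j^2\Big)^{1/2}\Big).
\]
\end{lem}

\begin{proof}
We use a standard property of trees. If a family of connected subsets of $\TT$ does not contain $n$ pairwise disjoint members, then some set of fewer than $n$ vertices meets all its members. To see this, pick a member whose top vertex is as deep as possible, and mark this vertex. Every member that meets the chosen one contains the mark. Discard these members and repeat. The chosen members are disjoint, so there are fewer than $n$ marks.

For $0\le i<J$, we apply this with $n=2^i$ to the segments such that $\|X(I)\|_p>2^{-i/2}k_i$. For $i=J$, we apply it with $n=N$ to the connected sets on which the sum of the $m_v$ exceeds $m/N$. Taking successive unions of the marked sets, we obtain
\[
\emptyset=A_0\subset A_1\subset\dots\subset A_J\subset\TT,\qquad\#A_i\le2^{i+1},
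\]
with the following properties:
\begin{enumerate}[label=(\alph*)]
\item for $i<J$, every segment $I$ avoiding $A_i$ satisfies $\|X(I)\|_p\le2^{-i/2}k_i$;
\item every connected component $\mathcal C$ of $\TT\setminus A_J$ satisfies $\sum_{v\in\mathcal C}m_v\le m/N$.
\end{enumerate}

For $i<J$ and $v\notin A_i$, let $\Lambda_i(v)$ be the longest segment with lower end $v$ that avoids $A_i$. Let $A_i'$ be the set of the vertices outside $A_i$ which belong to $A_{i+1}$ or have a child in $A_i$. Thus $\#A_i'\le6\cdot2^i$. Define
\[
Z_i=\Big(\sum_{v\in A_i'}|X(\Lambda_i(v))|^p\Big)^{1/p},\qquad
Z_*=\Big(\sum_{\mathcal C}\Big(\sum_{v\in\mathcal C}\langle W,\psi_v\rangle^2\Big)^{p/2}\Big)^{1/p},
\]
and put $\theta=1/2-1/p$, so that $\theta>\alpha$. From (a), and from (b) with Minkowski's inequality in $L^{p/2}$,
\begin{equation}\label{eq:Z}
\|Z_i\|_p\le C\,2^{-\theta i}k_i,\qquad
\|Z_*\|_p\le\big(m\,(m/N)^{p/2-1}\big)^{1/p}=2^{-\theta J}\sqrt m .
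\end{equation}

Given a segment $I$, let $I_i$ be the smallest segment containing $I\cap A_i$, with $I_i=\emptyset$ if this intersection is empty. Then
\[
X(I)=\sum_{i<J}\big(X(I_{i+1})-X(I_i)\big)+\big(X(I)-X(I_J)\big).
\]
Consider a term of the sum with $I_{i+1}=[v,v']$ nonempty. If $I_i=\emptyset$, it equals $X(\Lambda_i(v'))-X(\Lambda_i(v))$. If $I_i=[z,z']$, it equals $X([v,z])+X([z',v'])$, and these two pieces are described as follows.
\begin{itemize}
\item If $v\ne z$, then $X([v,z])$ is an edge term plus $X(\Lambda_i(z^-))-X(\Lambda_i(v))$, where $z^-$ is the parent of $z$.
\item If $v'\ne z'$, then $X([z',v'])$ is an edge term plus $X(\Lambda_i(v'))$.
\end{itemize}
In all cases, $X(I_{i+1})-X(I_i)$ is a signed sum of at most two edge terms along $I$ and at most three terms $X(\Lambda_i(w))$ with $w\in A_i'\cap I$. Similarly, $X(I)-X(I_J)$ is the sum of at most two edge terms along $I$ and at most two terms $X(I')$, where $I'\subset I$ is a segment avoiding $A_J$.

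Now let $I$ run over a family in $\mathfrak I_j$. The vertices $w$, the upper ends of the edges and the segments $I'$ all lie in $I$, so none of them is shared by two members of the family. We bound the terms $X(\Lambda_i(w))$ by H\"older's inequality and the edge terms by \eqref{eq:edges}. For the terms $X(I')$ we use \eqref{eq:segment} and then H\"older's inequality, noting that $2^j$ such segments lie in at most $2^j$ components $\mathcal C$. This gives the pointwise bound
\[
K_j(X)\le C\sum_{i<J}2^{\theta\min(i,j)}Z_i+4(J+1)|X|_2+2\sqrt R\,\big(2^{(j-J)/2}|W|_2+2^{\theta j}Z_*\big).
\]
Put $\eta=\min(\alpha,\theta-\alpha)>0$. By \eqref{eq:Z} and $\sqrt R\le2^{\alpha J}$,
\[
2^{-\alpha j}\|K_j(X)\|_p\le C\sum_{i<J}2^{-\eta|i-j|}\,2^{-\alpha i}k_i
+C\,2^{-\alpha j}J\,\big\||W|_2\big\|_p+C\,2^{-\eta(J-j)}\Big(\big\||W|_2\big\|_p+\sqrt m\Big).
\]
We take the $\ell^2$-norm in $j$ and apply Young's convolution inequality. Minkowski's inequality in $L^{p/2}$ then gives the lemma.
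\end{proof}

Let $x_1,\dots,x_n\in E_J$, and set
\[
\Sigma^2=J^2\sum_l|x_l|_2^2+\sum_{j=0}^J4^{-\alpha j}\max_{\mathcal I\in\mathfrak I_j}\sum_{I\in\mathcal I}\sum_lx_l(I)^2 .
\]
Moving the maximum inside the sum over $l$, or inside an expectation over the signs, we get
\begin{equation}\label{eq:Sigma}
\Sigma^2\le\sum_l\|x_l\|^2\qquad\text{and}\qquad\Sigma^2\le\E\Big\|\sum_l\eps_lx_l\Big\|^2 .
\end{equation}

We first apply Lemma~\ref{lem:tree} on $\{1,\dots,n\}$ with the counting measure, taking $X(l)=x_l$ and $W(l)=|x_l|$. The $\ell^p$-norm is at most the $\ell^2$-norm, and $m\le\sum_l|x_l|_2^2$ by Bessel's inequality. Hence
\[
\Big(\sum_l\|x_l\|^p\Big)^{1/p}\le C\Sigma .
\]

We next apply it to $X=\sum_l\eps_lx_l$. Put $\sigma(\zeta)=(\sum_lx_l(\zeta)^2)^{1/2}$ and
\[
W(\zeta)=\sigma(\zeta)+X(\zeta)^2/\sigma(\zeta),
\]
with $W(\zeta)=0$ when $\sigma(\zeta)=0$. Then $W\ge|X|$. Khintchine's inequality gives $\|W(\zeta)\|_p\le C\sigma(\zeta)$, hence $\||W|_2\|_p\le C|\sigma|_2$. It also gives $\|X(I)\|_p^2\le C\sum_lx_l(I)^2$. The variable $\langle W,\psi_v\rangle$ is a polynomial of degree at most $2$ in the signs. By Bonami's inequality \cite{Bon70}, its $L^p$-norm is at most $p-1$ times its $L^2$-norm. Thus, by Bessel's inequality, $m\le C\,\E|W|_2^2\le C|\sigma|_2^2$. We conclude that
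\[
\Big\|\sum_l\eps_lx_l\Big\|_2\le C\Sigma .
\]

In view of \eqref{eq:Sigma}, the spaces $E_J$ have type $2$ and cotype $p$, with constants independent of $J$. Both properties pass to $\ell^2$-sums. Therefore
\[
\B_q=\Big(\bigoplus_{J\ge1}E_J\Big)_{\ell^2}
\]
is a separable reflexive space of type $2$, and it has cotype $p$ for every $p>q$.

\medskip
\noindent\textbf{Step 3. A stationary sequence in $E_J$.}
It is enough to treat $1\le a<1+2\alpha$. Put
\[
\delta=\frac1{RN},\qquad\ell=\lceil\delta^{-1/a}\rceil .
\]
Since $1/\delta$ is an integer and $R\ge N^{2\alpha}/2$, we have
\begin{equation}\label{eq:ell}
\ell\delta\le1,\qquad\frac\ell N\ge\frac12\,2^{\epsilon J},\quad\text{where }\epsilon=\frac{1+2\alpha}a-1>0 .
\end{equation}

The vectors $\pm e_\zeta$ will be called letters. Let $P_J$ be the law of the letter obtained by choosing $t$ uniformly in $\{1,\dots,R\}$, then $\zeta$ uniformly in $\Gamma_t$, and then a uniform sign. For each vertex $v$ that is not a leaf, the set $\widehat B_v=\{\pm e_\zeta:\zeta\in B_v\}$ has $P_J$-probability $\delta$.

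A \emph{block aimed at $v$} is a random string of $\ell$ letters, generated as follows. With probability $\delta$ it is a \emph{burst}: one letter is drawn uniformly from $\widehat B_v$ and repeated $\ell$ times. Otherwise, its letters are independent with law $P_J(\,\cdot\,|\widehat B_v^{\,c})$. Whatever $v$ is, each letter of the block has law $P_J$.

Let $L\ge R\ell$ be a prime and put $h=\lfloor L/(R\ell)\rfloor$. We generate a random word of length $L$ in $R$ stages, starting from the root $v_0$. At stage $t$, we write $h$ independent blocks aimed at $v_{t-1}$. Let $\xi_t$ be the sum of all the letters in the bursts of this stage. It is supported by $B_{v_{t-1}}$, and we let $v_t$ be the child of $v_{t-1}$ indexed by the signs of its coordinates, with $\operatorname{sign}0=1$. After stage $R$, we complete the word with independent letters of law $P_J$, regarded as blocks of length one.

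Along the random segment $I^*=[v_0,v_R]$, the bursts contribute
\[
\Xi=\Big(\sum_t\xi_t\Big)(I^*)=\sum_{t=1}^Rb_t^{-1/2}\sum_\zeta|\xi_t(\zeta)| .
\]
Once $B_{v_{t-1}}$ is identified with $\{1,\dots,b_t\}$, the vectors $\xi_t$ are independent. Each $\xi_t$ is a sum of $h$ i.i.d.\ centered vectors with covariance matrix $\ell^2\delta b_t^{-1}\mathrm{Id}$. Hence, as $L\to\infty$ with $J$ fixed,
\[
\frac{\Xi}{\ell\sqrt{h\delta}}\longrightarrow\sum_{t=1}^R\frac1{b_t}\sum_{i=1}^{b_t}|g_{t,i}|\qquad\text{in distribution,}
\]
where the $g_{t,i}$ are independent standard Gaussian variables. The limit has mean $R\sqrt{2/\pi}$ and variance at most $R$. So it is at most $R/2$ with probability at most $12/R$. Since $h\ge L/(2R\ell)$, every large enough prime $L$ satisfies
\begin{equation}\label{eq:Xi}
\Pb\Big(\Xi\le\frac13\sqrt{L\ell/N}\Big)\le\frac{13}R .
\end{equation}
We fix such a prime $L=L_J$ for each $J$, with $L_1<L_2<\cdots$.

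Concatenate independent copies of the word, starting at the times congruent to an independent uniform phase $\vartheta_J\in\Z/L\Z$. This gives a stationary sequence $(Y^J_k)_{k\in\Z}$ with marginal law $P_J$. Let $\F^J_k$ be generated by $\vartheta_J$ and the $Y^J_i$, $i\le k$.

Let $k\ge1$. If $k$ is not in the same block as $0$, the conditional law of $Y_k^J$ given $\F_0^J$ is exactly $P_J$. If it is in the same block, then $k<\ell$. In that case the block is a burst with probability $\delta$, and otherwise the conditional law is at total variation distance $\delta$ from $P_J$. So the coefficients of $Y^J$ satisfy
\begin{equation}\label{eq:betaJ}
\beta_1^J(k)\le2\delta\,\ind_{k<\ell}.
\end{equation}

The interval $\{1,\dots,2L\}$ contains the whole word that starts in $\{1,\dots,L\}$. Let $I^*$ and $\Xi$ refer to this word. Condition on the phase and on the positions and values of the bursts of this word. The segment $I^*$ is then fixed. For the times $k$ outside these bursts, the variables $Y_k^J(I^*)$ are centered, and bounded by $1$ in view of \eqref{eq:basic}. Two of them are uncorrelated unless they lie in the same block of another word, in which case their covariance is at most $\delta$. Their sum over $\{1,\dots,2L\}$ therefore has second moment at most $2L(1+\ell\delta)\le4L$. By \eqref{eq:basic}, \eqref{eq:Xi} and Chebyshev's inequality,
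\begin{equation}\label{eq:large}
\Pb\Big(\Big\|\sum_{k=1}^{2L}Y_k^J\Big\|\le\frac16\sqrt{L\ell/N}\Big)\le\frac{13}R+\frac{144N}\ell .
\end{equation}

\noindent\textbf{Step 4. Conclusion.}
Take the sequences $Y^J$, with their phases, to be independent, and define
\[
X_k=\big(J^{-2}Y_k^J\big)_{J\ge1}\in\B_q,\qquad\F_k=\bigvee_J\F_k^J .
\]
This sequence is stationary. Its marginal law is symmetric, and it is bounded by \eqref{eq:basic}.

To check ergodicity, attach to each $k\in\Z$ an independent family of words, one for each $J$, and use the $J$-th of them when $k\equiv\vartheta_J$ modulo $L_J$. The sequence is then a factor of the product of a Bernoulli shift and of the rotation by $(1,1,\dots)$ on $\prod_J\Z/L_J\Z$. This rotation is ergodic, because the $L_J$ are distinct primes. Its product with a Bernoulli shift is therefore ergodic.

The total variation distance between two product measures is at most the sum of the distances between their factors. Write $\delta_J$ and $\ell_J$ for the parameters of $Y^J$. Since $k<\ell_J$ implies $\delta_J<k^{-a}$, and since $\delta_{J+1}\le\delta_J/2$, inequality \eqref{eq:betaJ} gives
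\[
\beta_1(k)\le\sum_{J:\ \delta_J<k^{-a}}2\delta_J\le4k^{-a}.
\]

Finally, $\|S_n\|\ge J^{-2}\|\sum_{k=1}^nY_k^J\|$. Take $n=2L_J$. By \eqref{eq:ell} and \eqref{eq:large}, with probability tending to $1$ as $J\to\infty$,
\[
\frac{\|S_n\|}{\sqrt n}\ge\frac{2^{\epsilon J/2}}{12J^2}.
\]
The right side tends to infinity, and Theorem~\ref{thm:sharp} is proved. \qed

\subsection{Proof of Corollary \ref{cor:donsker}}

We first recall why there is a constant $T$ such that
\begin{equation}\label{eq:zinn}
\Big\|\sup_{h\in\HH}\Big|\sum_{i=1}^m\eps_ih(y_i)\Big|\Big\|_2\le T\sqrt m\qquad\text{for all }m\ge1\text{ and }y_1,\dots,y_m\in\mathcal X .
\end{equation}
This link between universal Donsker classes and type $2$ goes back to Zinn \cite{Zin90}. Suppose that \eqref{eq:zinn} fails. For each $s\ge1$, choose points that violate it with $T=2^s$, and let $P_s$ be their empirical measure. Put $\bar P=\sum_s2^{-s}P_s$, and let $\mathcal W$ be the isonormal process of $L^2(\bar P)$. Since $\HH$ is uniformly bounded and Donsker for $\bar P$, the process $\mathcal W$ is a.s.\ bounded on $\HH$, so its supremum is square integrable. But $\mathcal W$ has the law of $\sum_s2^{-s/2}\mathcal W_s$, where the $\mathcal W_s$ are independent isonormal processes of the spaces $L^2(P_s)$. Jensen's inequality then gives $\|\sup_{\HH}|\mathcal W|\|_2\ge\sqrt{2/\pi}\,2^{s/2}$ for all $s$, which is a contradiction.

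Construct the variables $Y_k^{(m)}$ by Berbee's lemma as in Section~\ref{sec:clt}, and let $G_n^{(m)}$ be their empirical process. For a finite subclass $\HH_0$, define $\Phi(y)=(h(y))_{h\in\HH_0}\in\ell^\infty(\HH_0)$. Let $D$ be the closure of $\Phi(\mathcal X)\cup-\Phi(\mathcal X)$, with the origin removed. By \eqref{eq:zinn}, it satisfies \eqref{eq:D} with a constant independent of $\HH_0$.

We apply Theorem~\ref{thm:general} with $q=\infty$, along each residue class modulo $2m$, to the decomposition \eqref{eq:diff} of $\Phi(Y_k^{(2m)})-\Phi(Y_k^{(m)})$. Here $\nu$ is the restriction to $D$ of the law of $\Phi(Y_0)$, and $\delta=\min(1,2\beta_1(m)/\nu(D))$. As for \eqref{eq:approx}, and after letting $\HH_0$ increase to $\HH$, we obtain
\[
\sup_{n\ge1}\Big\|\sup_{h\in\HH}\big|G_n(h)-G_n^{(2^l)}(h)\big|\Big\|_2\le CT\sum_{j\ge l}2^{j/2}\beta_1(2^j)^{1/4}.
\]
The right side tends to $0$ as $l\to\infty$, by \eqref{eq:classrate} and the monotonicity of $\beta_1$.

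Each $G_n^{(m)}$ is a combination, with coefficients at most $1$, of $m$ empirical processes of i.i.d.\ samples with law $P$. It is therefore asymptotically tight in $\ell^\infty(\HH)$. By the criterion of finite partitions \cite[Theorem 1.5.6]{VW96}, the last estimate shows that $G_n$ is asymptotically tight as well. Condition \eqref{eq:classrate} also implies $\sum_k\beta_1(k)<\infty$. So the theorem of Dedecker and Rio applies to every linear combination of functions of $\HH$, and it gives the convergence of the finite dimensional distributions with the stated covariance. \qed

\end{document}
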